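# Minimax policies for bandits against opponents that rarely change their plans

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-armed bandit problem with $n$ rounds, the expected regret against the best arm in hindsight has minimax order $\sqrt{nK}$ when the opponent is oblivious and, for long horizons, $\sqrt{nK\log K}$ when it is adaptive. We show that this logarithm counts the opponent's reactions. Let the opponent write down all future rewards, watch the game, and rewrite them at most $r\le K$ times, at moments of its choice. Then the minimax regret is asymptotic to $\sqrt{nK\log(r)/2}$, provided that $\log\log n\ll\log r\ll n/K$. The upper bound extends to all parameters at the price of a $\log\log n$ term. It implies that an opponent choosing adaptively among $N$ reward tables can force a regret of order at most $\sqrt{nK(\log\log N+\log\log n)}$. For an opponent that sees the actions with a known delay, we find the minimax rate for all $n\ge K$ and all delays. Finally, we prove that no policy is rate optimal for all $r$ at once.

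## 1 Introduction

A bandit player repeatedly selects one of $K\ge2$ arms during $n\ge K$ rounds. In round $t$, an opponent fixes a reward vector $g_t\in[0,1]^K$, which may depend on the earlier actions and on a private randomization. The player draws an arm $I_t$ and observes only $g_{I_t,t}$. We study the *strong regret*
$$\bar R_n=\mathbb E\max_{1\le i\le K}\sum_{t=1}^n(g_{i,t}-g_{I_t,t}).$$
Throughout, $c$ denotes a positive numerical constant, and $a\ll b$ means $a/b\to0$.

Audibert and Bubeck (2009) introduced the Implicitly Normalized Forecaster (INF). They proved that its regret is of order $\sqrt{nK}$ against every opponent when the maximum is taken outside the expectation. In a footnote, they observe that this controls $\bar R_n$ if the opponent is *oblivious*, that is, ignores the actions. The two extreme cases are now understood.

**Theorem 1** *Over oblivious opponents,*
$$\tfrac1{20}\sqrt{nK}\le\inf\sup\bar R_n\le c\sqrt{nK}.$$
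*Over all opponents, $\inf\sup\bar R_n$ is of order $\sqrt{nK\log K}$ for large $K$ and $n\ge cK\log K$.*

The first upper bound is that of INF. The first lower bound and the second upper bound go back to Auer et al. (2002); see also Audibert and Bubeck (2010). The second lower bound is due to Bacchiocchi et al. (2026, Section 3.2). Only the first lower bound is used in our proofs.

Theorem 1 does not say how much an opponent must react before the logarithm removed by INF comes back. We measure this in two ways.

An opponent is *$d$-delayed*, for $1\le d\le n$, if $g_t$ depends on the actions only through $I_1,\dots,I_{t-d}$.

More generally, suppose that before each round $t$ the opponent holds a *plan*. This is a table of rewards for rounds $t,\dots,n$ that starts with $g_t$ and may depend on $I_1,\dots,I_{t-1}$ and on the private randomization. A *revision* occurs in round $t\ge2$ if this plan differs from what remained of the previous one. A single revision may change all future rewards, and the player sees neither plans nor revisions. Let $V_r$ be the minimax strong regret over opponents that make at most $r$ revisions. Thus $r=0$ is the oblivious case and $r=n-1$ is the general case. A $d$-delayed opponent needs fewer than $n/d$ revisions. An analogous model was proposed for streaming algorithms by Sadigurschi et al. (2023).

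Between the two extremes, we know only of bounds obtained by generic arguments. Restarting INF every $d$ rounds gives $\sqrt{nK\cdot n/d}$ against a $d$-delayed opponent. If the realized reward table always belongs to a fixed set of size $N$, a union bound over the deviation inequality of Audibert and Bubeck (2010, Theorem 18) gives $\sqrt{nK\log N}$. We will see that the dependence on $n/d$ and on $\log N$ is in fact logarithmic.

**Outline and contributions.** Section 2 extends INF and finds the minimax rate against $d$-delayed opponents for all $n,K,d$. Section 3 contains the main upper bound, in which $\log K$ is replaced by $\log(1+r)+O(\log\log n)$, and its consequence for $N$ tables. Section 4 gives lower bounds, which match the leading constant when $r\le K$ and $\log\log n\ll\log r\ll n/K$. It also shows that optimality against oblivious opponents is incompatible with optimality against reactive ones.

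## 2 The delayed case: $\sqrt{nK\log(n/d)}$ regret

Our forecaster runs INF on a changing set of *slots*. A slot $a$ carries an arm $i(a)$, a rate $\lambda_a>0$ and a *gap* $u_a>0$. Several slots may carry the same arm. Given $\lambda\in(0,1/K]$ and $\kappa\in(0,1/18]$, put $\eta=\kappa\lambda$, $\gamma=\eta K$, $\eta_a=\kappa\lambda_a$, and
$$\psi_a(u)=\frac{\eta_a}{\gamma(e^{\eta_au}-1)},\qquad \Psi_a(u)=\int_u^\infty\psi_a=-\frac1\gamma\log(1-e^{-\eta_au}).$$

Each arm $i$ has a *permanent* slot of rate $\lambda$, also denoted by $i$, which is created at time $0$. The other slots are called *scouts*. At each time $t=0,\dots,n$, that is, after round $t$, a maintenance rule may create or delete scouts. It may also *lift* a slot, which means decreasing its gap. The *cost* of the rule is the total increase of $\sum_a\Psi_a(u_a)$ caused by creations, including those at time $0$, and by lifts.

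> **INF with slots.** Let $C_0=0$. For each round $t=1,\dots,n$:
>
> 1. Find the unique $\delta_t>-\min_au_a$ such that the numbers $p_a=\psi_a(u_a+\delta_t)$ sum to one.
> 2. Draw a slot according to $p$ and play its arm.
> 3. For each slot, compute the estimate $\hat y_{a,t}$ of the loss $y_{a,t}=1-g_{i(a),t}$ given by (1).
> 4. Set $u_a\leftarrow u_a+\delta_t+\hat y_{a,t}$ and $C_t=C_{t-1}+\delta_t+1$. Apply the maintenance rule.
>
> *Figure 1: The forecaster underlying both policies.*

The estimate is defined as follows. Let $z=\lambda_a/p_a$. If $z\ge8$, set $\hat y_{a,t}=0$. Otherwise set $w=z/(e^z-1)$ and
$$\hat y_{a,t}=\frac{1-w}{z}+\frac{\mathbb 1\{a\text{ is drawn}\}}{\lambda_a}\log(w+zy_{a,t}).\tag{1}$$
This is the logarithmic estimate of Audibert and Bubeck (2010), with a centering term in the spirit of Zimmert and Lattimore (2019).

**Lemma 2** *For a fixed loss $y\in[0,1]$, the estimate $\hat y$ of a slot drawn with probability $p$ satisfies*
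$$\mathbb Ee^{\lambda_a(\hat y-y)}\le1,\qquad p\,(y-\mathbb E\hat y)\le\lambda_a/8,\qquad \hat y\ge-1/p,\qquad\mathbb E\hat y^2\le4/p .$$

The normalization $C_t$ serves as a common benchmark for all slots. For $s\le t$, define the *lead* of arm $i$ and the estimation error of slot $a$ by
$$D_i(s,t)=\sum_{v=s+1}^tg_{i,v}-(C_t-C_s),\qquad \xi_a(s,t)=\sum_{v=s+1}^t(\hat y_{a,v}-y_{a,v}).$$
Let $u_{a,s}$ be the gap after the maintenance at time $s$. Let $\Lambda_a(s,t)$ be the total lift of $a$ at times $s+1,\dots,t$.

**Lemma 3** *The gaps remain positive. While slot $a$ exists, $t\mapsto e^{\lambda_a\xi_a(s,t)}$ is a supermartingale and*
$$D_{i(a)}(s,t)\le\xi_a(s,t)+u_{a,s}-\Lambda_a(s,t).\tag{2}$$
*If the rates sum to at most $\Sigma$ in every round and the maintenance costs at most $\Gamma$, then*
$$\bar R_n\le\mathbb E\max_iD_i(0,n)+n\Big[\big(\tfrac18+8\kappa\big)\Sigma+8\gamma\Big]+\Gamma.\tag{3}$$

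**Proof of Lemmas 2 and 3:** See Appendix A. ∎

**Theorem 4** *For all $n\ge K\ge2$ and $1\le d\le n$, the minimax strong regret over $d$-delayed opponents is, up to numerical constant factors,*
$$\min\Big\{n,\ \sqrt{nK\log\big(1+\min(K,n/d)\big)}\Big\}.$$

**Proof:** Cut the game into about $n/d$ blocks. The rewards of a block are fixed when it starts, so a few random scouts beat all but about $n/d$ arms in that block. A union bound is needed only for these exceptional arms, and only from the moment they become exceptional. Lifts erase the estimation errors accumulated earlier. See Appendix B. ∎

## 3 The case of $r$ revisions: $\sqrt{nK\log r}$ regret

When the opponent chooses the moments of its revisions, it can revise just after identifying the scouts. It can also wait until some estimate is unusually poor. The policy of Figure 2 therefore renews its scouts at every time scale and may lift in every round.

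Let $L=\lceil\log_2n\rceil+1$. A *dyadic interval* is a set of rounds of the form $(j2^k,(j+1)2^k]\subset(0,n]$.

> **Parameters:** $\lambda\in(0,1/K]$ and $\kappa\in(0,1/18]$. Put $h=\log(1+L)/\eta$ and $B=2h+2\log(4K)/\lambda$.
>
> Run the forecaster of Figure 1 with the following maintenance.
>
> 1. Permanent slots start with gap $h$. Whenever such a gap exceeds $h$, lift the slot as far towards gap $h$ as its budget allows. Each slot has a total lift budget of $B$.
> 2. At the start of each dyadic interval, draw a fresh uniform permutation of the arms. For $j=1,\dots,K$, create a scout $a$ carrying the $j$-th arm, with rate $\lambda_a=\gamma/(L^2j)$ and gap $3L/\eta_a$. Delete these scouts when the interval ends.
>
> *Figure 2: The policy for an opponent with few revisions.*

The lifts are related to fixed share (Herbster and Warmuth, 1998), and the dyadic intervals to strongly adaptive learning (Daniely et al., 2015). Subsampling arms in order to compete with a quantile is a standard idea; see for instance Zhu and Nowak (2020). The main upper bound is as follows.

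**Theorem 5** *Against any opponent whose expected number of revisions is at most $r$, the policy of Figure 2 satisfies*
$$\bar R_n\le\Big(\frac18+17\kappa\Big)\lambda nK+\frac1\lambda\Big(\log\min(1+r,K)+\frac{11\log(1+L)}{\kappa}\Big).\tag{4}$$

**Proof:** The usual argument bounds $\mathbb E\sum_ie^{\lambda D_i(0,n)}$, a quantity that starts at $K$. We work instead with $\sum_i(e^{\lambda D_i(0,n)}-1)_+$, which starts at zero. For fixed $\kappa$, each period between two revisions contributes only a power of $L$ to it. The scouts bound the sum of the positive leads during a period. The lifts bound the largest lead, even though the opponent decides when the period ends. See Appendix C. ∎

Plans appear only in the analysis, so we may attach to an opponent whichever plans are convenient. This yields a bound that does not mention them.

**Corollary 6** *Let $H$ be the entropy, in bits, of the realized table $(g_1,\dots,g_n)$ given the opponent's randomization. Then (4) holds with $r=H$. In particular, suppose that for each value of this randomization at most $N$ tables can occur. Then a suitable choice of parameters, depending on $N$, gives*
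$$\bar R_n\le c\sqrt{nK\log\big((1+\log_2N)L\big)}.$$

**Proof:** We use the halving argument (Littlestone, 1988). Fix the opponent's randomization, and let $\mathbb P$ be the finitely supported law of the table. In round $t$, take as the plan $g_t$ followed, step by step, by the most likely next vector given the preceding ones. Break ties in a fixed way.

A revision in round $t$ implies $\mathbb P(g_t\mid g_1,\dots,g_{t-1})\le1/2$. The number of revisions is therefore at most $\log_2(1/\mathbb P(g_1,\dots,g_n))$, whose expectation is $H\le\log_2N$.

For the last claim, take $\kappa=1/18$ and $\lambda^2=\log((1+\log_2N)L)/(nK)$. If this gives $\lambda>1/K$, the claim follows from $\bar R_n\le n$. ∎

## 4 Lower bounds and the price of not knowing $r$

**Theorem 7** *Consider a sequence of problems and policies along which $r\to\infty$.*

*(i) If $r\le\min(K,n/d)$ and $K\log r\ll n$, some $d$-delayed opponent with at most $r$ revisions forces*
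$$\bar R_n\ge(1-o(1))\sqrt{nK\log(r)/2}.$$

*(ii) Let $r\le\sqrt K$ and $K\log r\ll A\le\sqrt{nK\log(r)/8}$. If the policy satisfies $\bar R_n\le A$ against all oblivious opponents, some opponent with at most $r$ revisions forces*
$$\bar R_n\ge(1-o(1))\Big(A+\frac{nK\log r}{8A}\Big).$$

**Proof:** We plant slightly fewer than $r$ good arms and switch each one off when it begins to show. Switching off planted arms is the idea of Bacchiocchi et al. (2026), who do so after a fixed number of draws. Here the switch is triggered by a likelihood ratio, and several advantages are planted simultaneously. Part (ii) is related to the trade-off between expected regret and deviations found by Gerchinovitz and Lattimore (2016). See Appendix D. ∎

**Corollary 8** *(a) For all $n\ge K\ge2$ and $r\ge0$,*
$$c^{-1}\min\Big\{n,\sqrt{nK\log\min(K,2+r)}\Big\}\le V_r\le c\min\Big\{n,\sqrt{nK\log\min(K,(1+r)L)}\Big\}.$$

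*(b) If $r\le K$ and $\log\log n\ll\log r\ll n/K$, then*
$$V_r=(1+o(1))\sqrt{nK\log(r)/2}.$$

*(c) Under the assumptions on $r$ and $A$ in Theorem 7(ii), and if $A\gg\sqrt{nK\log\log n}$, the bound of Theorem 7(ii) is attained up to a factor $1+o(1)$.*

**Proof:** (a) The upper bound follows from (4), tuned as in Corollary 6, and from Theorem 4 with $d=1$. The lower bound is proved at the end of Appendix B.

(b) Use Theorem 7(i) with $d=1$, and use (4) with $\lambda^2=8\log(r)/(nK)$ and $\kappa^2=\log(1+L)/\log r$.

(c) Take $\kappa^2=nK\log(1+L)/A^2$ and $\lambda=8A(1-140\kappa)/(nK)$. Both $\kappa$ and $\lambda K$ tend to zero. With no revisions, the right side of (4) equals
$$(1+136\kappa)(1-140\kappa)A+\frac{11\kappa A}{8(1-140\kappa)},$$
which is eventually at most $A$. With $r$ revisions, it increases by at most $\log(1+r)/\lambda=(1+o(1))\,nK\log(r)/(8A)$. ∎

**Remark 1** Let $K\to\infty$ and $n\gg K\log^2K$. Apply Theorem 7(ii) with $A=c\sqrt{nK}$ and $r=\sqrt K$. Every policy that is rate optimal against oblivious opponents, INF included, then has a strong regret of order at least $\sqrt{nK}\,\log K$ against some adaptive opponent. Removing the factor $\sqrt{\log K}$ in one setting thus adds such a factor in the other.

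**Remark 2** Given its randomization, the opponent of Theorem 7 produces at most $(n+1)^r$ tables. Take $r=\log N/\log(n+1)$, and compare with Corollary 6 tuned as in Corollary 8(b). The minimax strong regret with $N$ tables is then asymptotic to $\sqrt{nK\log\log(N)/2}$, provided that $\log N\le K$ and $\log\log n\ll\log\log N\ll n/K$.

**Remark 3** The two sides of Corollary 8(a) have the same order when $r\ge\log n$. For smaller $r$, we do not know whether the factor $L$ is necessary. Theorem 4 shows that it is not needed for delayed opponents.

| Opponent | Generic bound | This paper |
|---|---|---|
| delay $d$ | $\sqrt{nK\cdot n/d}$ | $\sqrt{nK\log(1+n/d)}$ |
| $r$ revisions | $\sqrt{nK\log K}$ | $\sqrt{nK(\log(2+r)+\log\log n)}$ |
| $N$ tables | $\sqrt{nK\log N}$ | $\sqrt{nK(\log\log N+\log\log n)}$ |

*Table 1: Orders of the upper bounds on the strong regret, for policies tuned to $n$ and to $d$, $r$ or $N$. Each entry may be capped at $\sqrt{nK\log K}$.*

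## A Proof of Lemmas 2 and 3

In the proofs of the upper bounds, we condition on the opponent's randomization. This is legitimate because (4) is concave in $r$, and it makes the probability space finite.

Let $\mathcal F_t$ describe the game through round $t$, including the lifts at time $t$. The arms of scouts created at time $t$ are regarded as drawn at the start of round $t+1$. They are therefore independent of $\mathcal F_t$, whereas the plan for round $t+1$ is $\mathcal F_t$-measurable.

**Proof of Lemma 2.** If $z\ge8$, then $\hat y=0$ and $p\le\lambda_a/8$, and all the claims follow.

Otherwise let $q=(1-w)/z$ and $v=w+zy=1+z(y-q)$. Since $w\le1\le w+z=we^z$, we have $q\in[0,1]$ and $|\log v|\le z$. Hence $|\hat y-q|\le\mathbb 1\{a\text{ is drawn}\}/p$. This gives $\hat y\ge-1/p$ and $\mathbb E\hat y^2\le3+1/p\le4/p$. Next,
$$\mathbb Ee^{\lambda_a(\hat y-y)}=e^{\lambda_a(q-y)}(1-p+pv)=e^{\lambda_a(q-y)}\big(1+\lambda_a(y-q)\big)\le1 .$$

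Finally, $p(y-\mathbb E\hat y)=(p/z)(v-1-\log v)$. The convex function $v-1-\log v$ takes the same value at the two endpoints $w$ and $we^z$. Since $1-q+qe^z=1/w$, this value is $\log(1-q+qe^z)-qz$, which is at most $z^2/8$ by Hoeffding's lemma. ∎

**Proof of Lemma 3.** The supermartingale property follows from Lemma 2. It also holds conditionally on the arms of the scouts drawn so far.

We use the potential formulation of INF (see Audibert et al., 2014). Consider a slot after normalization, with gap $u$ and probability $p=\psi_a(u)$, and suppose that $\lambda_a/p<8$. We have
$$-\psi_a'=\psi_a(\eta_a+\gamma\psi_a).$$
The function $1/\psi_a$ extends to a convex increasing function on $\mathbb R$ that vanishes at $0$. Its derivative at $u$ is $\eta_a/p+\gamma\le9\kappa\le1/2$. Every $v\ge u-1/p$ therefore satisfies $1/\psi_a(v)\ge1/(2p)$. In particular $v>0$, so the updated gap is positive, and $-\psi_a'(v)\le4p(\eta_a+\gamma p)$.

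Taylor's formula and Lemma 2 now give
$$\mathbb E\Psi_a(u+\hat y)\le\Psi_a(u)-py+\lambda_a/8+8(\eta_a+\gamma p).\tag{5}$$
This also holds when $\lambda_a/p\ge8$, since then $\hat y=0$.

Let $\Phi=C+\sum_a\Psi_a(u_a)$. The shift $\delta_t$ minimizes the convex function $\delta\mapsto\delta+\sum_a\Psi_a(u_a+\delta)$. Adding it to $C$ and to all gaps therefore does not increase $\Phi$. By (5), the rest of the update increases $\Phi$ in conditional expectation by at most
$$1-\sum_ap_ay_{a,t}+\big(\tfrac18+8\kappa\big)\Sigma+8\gamma .$$
The first two terms form the conditional expectation of $g_{I_t,t}$. Sum over $t$, add the cost of the maintenance, and use $\Psi_a\ge0$. This bounds $\mathbb E(C_n-\sum_tg_{I_t,t})$ and proves (3).

Summing the gap updates gives
$$D_{i(a)}(s,t)=\xi_a(s,t)+u_{a,s}-u_{a,t}-\Lambda_a(s,t),$$
and (2) follows from $u_{a,t}>0$. ∎

## B Proof of Theorem 4

**First step: The policy.** Cut the game into $b=\lceil n/d\rceil$ blocks of length at most $d$, and take $\kappa=1/18$. Suppose first that $b\le K$. Put $m=\lfloor K/b\rfloor$ and $h=\log(1+b)/\eta$.

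Permanent slots start with gap $h$. At the start of each block, we lift to $h$ every permanent slot whose gap is larger. We also create, for the duration of the block, $m$ scouts with independent uniform arms, rate $\lambda'=\lambda K/m$ and gap $1/(\kappa\lambda')=m/\gamma$.

A permanent slot costs at most $\gamma^{-1}\log(1+1/b)\le1/(\gamma b)$ per block, and a scout costs at most $1/\gamma$. Hence we may take $\Gamma=2/\eta$ and $\Sigma=2\lambda K$, and (3) yields
$$\bar R_n\le\mathbb E\max_iD_i(0,n)+2\lambda nK+2/\eta.\tag{6}$$

**Second step: Counting the exceptional arms.** The rewards of a block that starts at time $s$ are $\mathcal F_s$-measurable. Once the scouts are drawn, *mark* the pair $(i,s)$ if arm $i$ has a strictly larger total reward in the block than the arm of every scout. The arm of rank $k$ is marked with probability at most $(1-k/K)^m$. The expected number of marks is thus at most $K/(m+1)\le b$ per block, and at most $b^2$ in total.

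Let $X_s$ be the positive part of the lead, over this block, of the best arm carried by a scout. That scout is determined at the start of the block. By (2) and $x_+\le e^x$,
$$\mathbb EX_s\le m/\gamma+1/\lambda'\le2m/\gamma .$$
Therefore $\mathbb E\sum_sX_s\le2/\eta$.

**Third step: The upper bound.** In each block before its first mark, an arm has lead at most $X_s$. From its first mark onwards, we apply (2) to its permanent slot. This gives
$$\max_iD_i(0,n)\le\sum_sX_s+h+\frac1\lambda\log\Big(1+\sum_{(i,s)\text{ marked}}e^{\lambda\xi_i(s,n)}\Big).$$
Each exponential has conditional expectation at most one given its mark. Jensen's inequality and (6) give
$$\bar R_n\le2\lambda nK+\frac4\eta+h+\frac{\log(1+b^2)}\lambda\le2\lambda nK+\frac{124\log(1+b)}\lambda .$$
Optimizing $\lambda$ gives $\bar R_n\le32\sqrt{nK\log(1+b)}$. If the optimal $\lambda$ exceeds $1/K$, this bound exceeds $n$ and holds trivially.

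If $b>K$, use only the permanent slots, with initial gap $\log(2)/\eta$ and no lifts. Then (6) still holds, and $\mathbb E\max_iD_i(0,n)\le1/\eta+\log(K)/\lambda$. The same conclusion follows with $K$ in place of $b$.

**Fourth step: The lower bound.** By Theorem 7(i), there are constants $r_0\ge2$ and $\varepsilon_0>0$ with the following property. Whenever $r_0\le r'\le\min(K,n/d)$ and $K\log r'\le\varepsilon_0n$, every policy suffers a regret of at least $\frac12\sqrt{nK\log r'}$ against some $d$-delayed opponent with at most $r'$ revisions. Indeed, a sequence of counterexamples would contradict that theorem.

Take $r'=\min(K,n/d,e^{\varepsilon_0n/K})$. If $r'<r_0$, use the bound $\sqrt{nK}/20$ of Theorem 1 instead. In both cases the regret is at least $c^{-1}\sqrt{nK\log(1+r')}$, which is the required bound.

Taking $d=1$ and $r'=\min(K,r,e^{\varepsilon_0n/K})$ proves the lower bound of Corollary 8(a) in the same way. ∎

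## C Proof of Theorem 5

Let $\tau_0=0$. For $k\ge1$, let $\tau_k+1$ be the round of the $k$-th revision, with $\tau_k=n$ if there is no such revision. These are stopping times. The nonempty intervals $(\tau_{k-1},\tau_k]$ are called *periods*, and their expected number is at most $1+r$.

Call arm $i$ *live* at time $s$ if $\Lambda_i(0,s)\le B/2$. The set of live arms decreases with time. As long as the budget of a permanent slot is not exhausted, its gap is at most $h$. By (2),
$$\Lambda_i(0,s)<B\quad\Longrightarrow\quad D_i(s,t)\le\xi_i(s,t)+h-\Lambda_i(s,t).\tag{7}$$
We will also use $e^{\lambda(h-B/2)}=1/(4K)$, $e^{-L}\le1/(2n)$ and $\sum_{j\le K}1/j\le L$.

We first prove two lemmas about a single period.

**Lemma 9** *Let $P=32L^6/\kappa^2$. There is an event $\mathcal E$ of probability at least $1-1/(2n)$ on which, for all $k$,*
$$\lambda\sum_{i=1}^KD_i(\tau_{k-1},\tau_k)_+\le P.\tag{8}$$

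**Proof:** Let $\mathcal E$ be the event that the following two properties hold for every dyadic interval $(s,t]$.

- Each scout $a$ of this interval satisfies $\lambda_a\xi_a(s,t)\le3L$.
- Rank the arms by their total reward over $(s,t]$ in the plan for round $s+1$. For every $m\le K$, one of the best $m$ arms is carried by a scout of index $j\le\lceil3LK/m\rceil$.

There are fewer than $2n$ dyadic intervals, with $2K$ requirements each. Each requirement fails with probability at most $e^{-3L}$. For the first kind, this is Markov's inequality. For the second kind, it follows from $(1-m/K)^j\le e^{-jm/K}$, since the permutation is independent of the plan. Hence $\mathbb P(\mathcal E^c)\le4nK/(2n)^3\le1/(2n)$.

Suppose that $\mathcal E$ holds and that $(s,t]$ lies within a period. The plan is then followed throughout $(s,t]$. By (2), for some scout $a$ of index $j\le4LK/m$, the $m$-th largest of the leads $D_i(s,t)$ is at most
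$$\frac{3L}{\lambda_a}+\frac{3L}{\kappa\lambda_a}\le\frac{4L^3j}{\kappa^2\lambda K}\le\frac{16L^4}{\kappa^2\lambda m}.$$
Summing over $m$ gives $\lambda\sum_iD_i(s,t)_+\le16L^5/\kappa^2$. A period is a disjoint union of at most $2L$ dyadic intervals, and leads are additive over intervals. This proves (8). ∎

**Lemma 10** *Let $Z_k$ be the maximum of $e^{\lambda D_i(\tau_{k-1},\tau_k)}$ over the arms that are live at $\tau_k$, with $Z_k=0$ if there are none. On $\{\tau_{k-1}<n\}$,*
$$\mathbb E[Z_k\mid\mathcal F_{\tau_{k-1}}]\le8e^{3\lambda h}.$$

**Proof:** We cut the plan into segments, in each of which one arm stays close to the front. Completing a segment will be shown to reduce all the relevant leads.

Write $\sigma=\tau_k$ and $h'=2h+\log(4)/\lambda$. Let $G_i(s,t)$ be the total reward of arm $i$ over $(s,t]$ in the plan for round $\tau_{k-1}+1$. It is the actual total reward as long as $t\le\sigma$.

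Put $t_0=\tau_{k-1}$. Suppose that $t_m\le\sigma$ is defined and that the set $S_m$ of arms live at $t_m$ is nonempty; otherwise stop. Say that $i\in S_m$ *keeps up until $t$* if
$$\max_{j\in S_m}G_j(t_m,v)\le G_i(t_m,v)+h'\qquad\text{for all }v\in[t_m,t].$$
Let $t_{m+1}$ be the first $t\le n$ until which no arm keeps up, or $n+1$ if there is no such $t$. Choose an arm $i_m$ that keeps up until $t_{m+1}-1$.

If $t_{m+1}\le n$, let $j_m$ maximize $G_j(t_m,t_{m+1})$ over $S_m$. Since $j_m$ does not keep up until $t_{m+1}$, there are $j_m'\in S_m$ and $v_m\in[t_m,t_{m+1}]$ such that
$$G_{j_m}(t_m,v_m)<G_{j_m'}(t_m,v_m)-h'.\tag{9}$$
All these choices are $\mathcal F_{t_m}$-measurable.

Let $X_m=e^{\lambda D_{j_m}(t_m,t_{m+1})}$ if $t_{m+1}\le\sigma$, and $X_m=0$ otherwise. Suppose that $t_{m+1}\le\sigma$. There are two cases.

- If the budget of $j_m$ is not exhausted at $v_m$, use (9). Then apply (7) to $j_m'$ on $(t_m,v_m]$ and to $j_m$ on $(v_m,t_{m+1}]$. This gives
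$$D_{j_m}(t_m,t_{m+1})\le\xi_{j_m'}(t_m,v_m)+\xi_{j_m}(v_m,t_{m+1})+2h-h'.$$
- Otherwise $j_m$ has been lifted by at least $B/2$ since $t_m$, and (7) gives
$$D_{j_m}(t_m,t_{m+1})\le\xi_{j_m}(t_m,t_{m+1})+h-B/2.$$

Bound $X_m$ by the sum of the two corresponding exponentials. The supermartingale property then yields
$$\mathbb E[X_m\mid\mathcal F_{t_m}]\le\frac14+\frac1{4K}\le\frac12.\tag{10}$$

Now let $i$ be live at $\sigma$, and let $m$ satisfy $t_m\le\sigma<t_{m+1}$. The arm $i$ belongs to $S_0,\dots,S_m$. On each completed segment $l<m$, its lead is at most that of $j_l$. On $(t_m,\sigma]$, its lead is at most
$$h'+D_{i_m}(t_m,\sigma)\le h'+h+\xi_{i_m}(t_m,\sigma).$$
Therefore
$$Z_k\le4e^{3\lambda h}\sum_mX_0\cdots X_{m-1}\,e^{\lambda\xi_{i_m}(t_m,\sigma)},$$
where the sum runs over the $m$ for which $i_m$ is defined. By optional stopping and (10), the $m$-th term has conditional expectation at most $2^{-m}$. ∎

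We can now prove the theorem.

**First step: The cost of the policy.** Each round lies in at most $L$ dyadic intervals. The rates of the scouts therefore sum to at most $\gamma$, and we may take $\Sigma=(1+\kappa)\lambda K$.

The maintenance has three costs.

- Creating the permanent slots costs at most $K/\gamma=1/\eta$.
- Creating the scouts costs at most $2nK\cdot2e^{-3L}/\gamma\le1/\gamma$.
- A lift never brings a gap below $h$, and $\psi_i(h)=1/(KL)$. The lifts therefore cost at most $B/L\le h+4/\lambda$.

Since $h\ge1/\eta\ge18/\lambda$, we may take $\Gamma=4h$. With $Y=\lambda\max_iD_i(0,n)$, inequality (3) becomes
$$\bar R_n\le\mathbb EY/\lambda+\big(\tfrac18+17\kappa\big)\lambda nK+4h.\tag{11}$$
By (7) with $s=0$,
$$\mathbb Ee^Y\le Ke^{\lambda h}.\tag{12}$$
Hence $\mathbb EY\le\log K+\lambda h$, which proves the part of (4) involving $\log K$.

**Second step: Summing over the periods.** By (7), an arm that is not live at time $n$ satisfies $e^{\lambda D_i(0,n)}\le e^{\lambda\xi_i(0,n)}/(4K)$. Together, such arms contribute at most $1/4$ to $\mathbb Ee^Y$.

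An arm that is live at time $n$ is live throughout. For such an arm, telescoping, the inequality $e^x-1\le x_+e^x$ and (7) give
$$\begin{aligned}e^{\lambda D_i(0,n)}-1&=\sum_k\big(e^{\lambda D_i(\tau_{k-1},\tau_k)}-1\big)e^{\lambda D_i(\tau_k,n)}\\&\le e^{\lambda h}\sum_k\lambda D_i(\tau_{k-1},\tau_k)_+\,Z_k\,e^{\lambda\xi_i(\tau_k,n)}.\end{aligned}$$
We sum the right side over all arms. On $\mathcal E$, we may insert into the $k$-th term the indicator that (8) holds for this $k$. This indicator is $\mathcal F_{\tau_k}$-measurable.

Conditioning on $\mathcal F_{\tau_k}$ removes the last exponential, and (8) then bounds the sum over $i$. Conditioning next on $\mathcal F_{\tau_{k-1}}$ and using Lemma 10, we obtain
$$\mathbb E[e^Y\mathbb 1_{\mathcal E}]\le\frac54+8Pe^{4\lambda h}\sum_{k\ge1}\mathbb P(\tau_{k-1}<n)\le\frac54+8Pe^{4\lambda h}(1+r).$$

**Third step: Conclusion.** Jensen's inequality gives
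$$\mathbb E[Y\mathbb 1_{\mathcal E}]\le\log\big(1+\mathbb E[e^Y\mathbb 1_{\mathcal E}]\big)\le\log(1+r)+4\lambda h+\log(9P).$$
By (12), $\mathbb E(Y-\lambda h-\log K)_+\le1$, and so
$$\mathbb E[Y\mathbb 1_{\mathcal E^c}]\le1+\frac{\lambda h+\log K}{2n}\le\lambda h+2 .$$
Since $\lambda h=\log(1+L)/\kappa$ with $L\ge2$ and $\kappa\le1/18$, we have
$$\log(9P)+2\le8+6\log L+2\log(1/\kappa)\le2\lambda h.$$
Thus $\mathbb EY\le\log(1+r)+7\lambda h$. Inserting this into (11) proves (4). ∎

## D Proof of Theorem 7

Write $\ell=\log r$. In case (i), put $A=\sqrt{nK\ell/8}$. In case (ii), put $d=1$. In both cases, define
$$\theta=\frac{K\ell}{8A},\qquad x=\frac{A}{n\theta},\qquad m=\frac{xn}{K}=\frac{\ell}{8\theta^2}.$$
Then $\theta\to0$ and $0<x\le1$, with $x=1$ in case (i). In both cases, the bound to be proved is $(1-o(1))\,n\theta(1+x)$.

Fix $\varepsilon\le1/6$ such that $Q=3/\varepsilon$ is an integer. All limits below are taken with $\varepsilon$ fixed.

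**First step: The opponent.** Arm 1 always pays $1/2+\theta$. Each other arm independently receives a *type* in $\{0,\varepsilon,2\varepsilon,\dots,3\}$. Each of the $Q$ nonzero types has probability $\pi=r^{1-\varepsilon}/K$. Arm $i\ge2$ pays $\mathbb 1\{U_{i,t}\le\mu_{i,t}\}$, where the $U_{i,t}$ are independent and uniform on $[0,1]$. For each type $\beta$, let
$$W_{i,\beta}(t)=\prod_{s\le t:\ I_s=i}\big(1+2\beta\theta(2g_{i,s}-1)\big).$$
An arm of type $\beta$ starts with mean $\mu_{i,t}=1/2+\beta\theta$. If $W_{i,\beta}$ first exceeds $\ell$ in round $t$, the arm is *switched off*: its mean is $1/2$ from round $t+d$ onwards.

This opponent is $d$-delayed. It draws the $U_{i,t}$ in advance and plans with the current means, so it needs at most one revision per arm of nonzero type. By Markov's inequality, there are at most $r$ such arms with probability at least $1-Qr^{-\varepsilon}$.

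Let $\mathcal T$ be the transcript of the actions and the observed rewards. Let $\mathbb P_0$ be its law when all types are zero. Given the types $(\beta_i)$, the law of $\mathcal T$ has density $\prod_{i\ge2}\widetilde W_{i,\beta_i}$ with respect to $\mathbb P_0$. Here $\widetilde W_{i,\beta}$ is the product $W_{i,\beta}$ restricted to the rounds before arm $i$ would be switched off if its type were $\beta$. It is a function of $\mathcal T$. Consequently, the types are independent given $\mathcal T$.

**Second step: Many arms reveal little.** The successive observations of an arm of type zero are fair coin flips. For each $\beta$, the product $W_{i,\beta}$ is then a nonnegative martingale, so the probability that it ever exceeds $\ell$ is at most $1/\ell$. The increments of its logarithm have mean $-2\beta^2\theta^2(1+o(1))$ and variance $O(\theta^2)$. Since $m\theta^2=\ell/8$, Kolmogorov's inequality shows that, with probability $1-o(1)$, the logarithm after $s$ observations is at least $-2\beta^2\theta^2s-\varepsilon\ell$ for all $s\le4m$. By Markov's inequality, with probability $1-o(1)$, all but $o(K)$ arms have type zero and satisfy both properties for every $\beta$.

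Let $M$ be the number of draws of arms $2,\dots,K$, and put $\nu=\min(3,M/(Km))$. Call an arm $i\ge2$ *quiet* if, for every $\beta$,
$$\max_{t\le n}W_{i,\beta}(t)\le\ell\qquad\text{and}\qquad\log W_{i,\beta}(n)\ge-\ell\Big(\frac{\beta^2(\nu+\varepsilon)}4+\varepsilon\Big).$$
This property depends only on $\mathcal T$. If $\nu<3$, at least $\varepsilon K/4-1$ of the arms $2,\dots,K$ are drawn at most $(\nu+\varepsilon)m$ times. Hence, with probability $1-o(1)$, either $\nu=3$ or at least $\varepsilon K/8$ arms are quiet.

**Third step: A good arm survives.** Suppose that $\nu<3$ and that at least $\varepsilon K/8$ arms are quiet. Let $\beta^*$ be the largest type such that $(\beta^*)^2(\nu+\varepsilon)/4\le1-3\varepsilon$. Apply $2/\sqrt v\ge3-v$ to $v=(\nu+\varepsilon)/(1-3\varepsilon)\le\nu+20\varepsilon$. This gives
$$\beta^*\ge3-\nu-21\varepsilon .$$
If $\beta^*>0$, then given $\mathcal T$, each quiet arm has type $\beta^*$ with probability at least
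$$\frac{\pi r^{-1+2\varepsilon}}{1+Q\pi\ell}\ge\frac{r^\varepsilon}{2K}$$
for large $r$. By conditional independence, some quiet arm has this type with probability at least $1-e^{-\varepsilon r^\varepsilon/16}$. Such an arm is never switched off. All means are at least $1/2$ in any case, so
$$\mathbb E\max_i\sum_t\big(\mu_{i,t}-\tfrac12\big)\ge n\theta\big(3-\mathbb E\nu-21\varepsilon-o(1)\big).\tag{13}$$

**Fourth step: The player gains little from the planted arms.** Consider an arm of type $\beta>0$. Until $W_{i,\beta}$ exceeds $\ell$, each draw adds to its logarithm an increment of mean at least $2\varepsilon^2\theta^2$, by Pinsker's inequality. At the crossing, the product is at most $2\ell$. By Wald's identity, the expected number of draws before the switch-off is at most
$$\frac{\log(2\ell)}{2\varepsilon^2\theta^2}+d=o(m)+d\le\frac{2n}{r}$$
for large $r$. The expected number of such arms is at most $Qr^{1-\varepsilon}$, so these draws number $o(n)$ in expectation. Arm 1 is drawn $n-M\le n(1-x\nu)$ times. Hence
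$$\mathbb E\sum_t\big(\mu_{I_t,t}-\tfrac12\big)\le n\theta\big(1-x\,\mathbb E\nu+o(1)\big).$$
Together with (13), this gives
$$\mathbb E\max_i\sum_t(\mu_{i,t}-\mu_{I_t,t})\ge n\theta\big(2-(1-x)\mathbb E\nu-21\varepsilon-o(1)\big).\tag{14}$$

**Fifth step: Bounding $\mathbb E\nu$ in case (ii).** When all types are zero, the opponent is oblivious and the strong regret is at least $\theta\,\mathbb E_0M$. Therefore $\mathbb E_0\nu\le A/(\theta Km)=1$.

The unconditional law $\mathbb P$ of $\mathcal T$ has density $\prod_{i\ge2}(1+X_i)$ with respect to $\mathbb P_0$, where
$$X_i=\pi\sum_{\beta>0}(\widetilde W_{i,\beta}-1).$$
Since $d=1$, we have $\widetilde W_{i,\beta}\le2\ell$. Thus $\mathbb E_0X_i=0$ and $|X_i|\le2Q\pi\ell\to0$. Using $-\log(1+X)\le-X+X^2$ for $|X|\le1/2$, and $r\le\sqrt K$, we obtain
$$\mathrm{KL}(\mathbb P_0,\mathbb P)\le4KQ^2\pi^2\ell^2\le4Q^2\ell^2r^{-2\varepsilon}\to0 .$$
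Since $0\le\nu\le3$, Pinsker's inequality gives $\mathbb E\nu\le1+o(1)$. In both cases, the right side of (14) is therefore at least $n\theta(1+x-21\varepsilon-o(1))$.

**Sixth step: Conclusion.** The random variable on the left of (14) is at most $3n\theta$. Type vectors with more than $r$ nonzero entries have probability $o(1)$. The same lower bound therefore holds for some fixed type vector with at most $r$ nonzero entries.

For this vector, $\mu_{i,t}-g_{i,t}$ is a martingale difference whose conditional range has length at most one. Hoeffding's lemma gives
$$\mathbb E\max_i\sum_t(\mu_{i,t}-g_{i,t})\le\sqrt{n\log(K)/2}=o(n\theta),$$
where we used $n\theta\ge\sqrt{nK\ell/8}$. Also, $\mathbb Eg_{I_t,t}=\mathbb E\mu_{I_t,t}$. Hence
$$\bar R_n\ge n\theta\big(1+x-21\varepsilon-o(1)\big).$$
Since $\varepsilon$ can be taken arbitrarily small, the theorem follows. ∎
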